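\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eqd}{\overset{d}{=}}
\title{\bfseries A Short Proof of Positive Dependence\\ for Smoothed Conformal $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
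Smoothed conformal $p$-values that share a calibration sample are dependent. Deng and Fu proved that they are positively regression dependent on the nulls, with arbitrary ties, whenever the calibration and null scores are exchangeable given the alternative scores. We give a shorter proof of the full theorem by drawing a null $p$-value first and letting it choose the test score. A uniform variable selects a quantile of the pooled scores to serve as the test score, and the rest of the pool becomes the calibration sample. This reproduces the joint law of the $p$-values, and every coordinate is nondecreasing in the uniform variable. No conditioning on the pooled multiset, summation over tie blocks, or preliminary proof of validity is needed. The same construction yields the Benjamini--Hochberg bound $\pi_0\alpha$ and shows that it is attained whenever $\alpha\le1/(n+1)$, where $n$ is the calibration size.
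\end{abstract}

\section{Introduction}\label{sec:intro}
When many hypotheses are tested together, a standard goal is to limit the expected share of mistakes among the rejections. Consider $m$ hypotheses, of which those in $\cH_0$ are true, and put $\pi_0=|\cH_0|/m$. Given $p$-values $\bp=(p_1,\ldots,p_m)$ and a level $\alpha\in(0,1)$, the procedure of \citet{bh1995}, abbreviated BH, computes
\begin{equation}\label{eq:bh}
 R(\bp)=\max\bigl\{k\in\{0,\ldots,m\}:\#\{j:p_j\le\alpha k/m\}\ge k\bigr\}
\end{equation}
and rejects each $j$ with $p_j\le\alpha R(\bp)/m$. Its false discovery rate (FDR) is
\begin{equation}\label{eq:fdr}
 \FDR(\bp)=\sum_{i\in\cH_0}\EE\!\left[\frac{\ind\{p_i\le\alpha R(\bp)/m\}}{R(\bp)\vee1}\right].
\end{equation}
For valid $p$-values, positive regression dependence on the nulls (PRDS) keeps this quantity at or below $\pi_0\alpha$ \citep{by2001}.

A split conformal $p$-value ranks a test score among $n$ calibration scores. Smoothing that rank with an auxiliary uniform makes a null value exactly uniform, even when scores tie \citep{vovk2022}. The dependence caused by a common calibration sample was analyzed by \citet{bates2023}. They proved PRDS under independent sampling with continuous scores, and treated ties through a randomized variant in their Appendix~A.3. \citet[Theorem~3.3]{marandon2024} obtained PRDS for exchangeable scores without ties; see \citet{abb2024} for a textbook account of the subject. \citet[Theorem~1]{deng2026} established the result for smoothed values under exchangeability with unrestricted ties.

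We give a simpler proof of this last theorem. The argument of Deng and Fu starts from the scores, finds the law of a null $p$-value given the pooled multiset, and then inverts the relation to describe the scores given the $p$-value. We start from an independent uniform variable and use it to select the test score. The values that select a given score form precisely the interval over which that score would be smoothed. The uniform variable can therefore serve as the $p$-value itself, and conditioning on it is a matter of substituting a number. The remaining ingredient, monotonicity of leave-one-out ranks, is taken from the earlier proofs.

Section~\ref{sec:rep} describes the construction, and Section~\ref{sec:prds} states the PRDS theorem and its consequence for BH. Section~\ref{sec:compare} compares the argument with its predecessors, and Section~\ref{sec:discussion} reviews the role of the assumptions. The appendix contains all proofs, none of which relies on a cited result.

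\section{Smoothed conformal values and FDR control}\label{sec:main}
\subsection{Definition and a representation}\label{sec:rep}
The real-valued calibration and test scores are $\bC=(C_1,\ldots,C_n)$ and $\bS=(S_1,\ldots,S_m)$, and $N=n+1$. For each test $j$, put
\[
 A_j=\#\{r:C_r>S_j\},\qquad B_j=1+\#\{r:C_r\ge S_j\}.
\]
Throughout, $\bU=(U_1,\ldots,U_m)$ has i.i.d.\ $\Unif(0,1)$ entries and is independent of $(\bC,\bS)$. The smoothed, or tie-block, $p$-values $\bQ=(Q_1,\ldots,Q_m)$ are
\begin{equation}\label{eq:tb}
 Q_j=\frac{(1-U_j)A_j+U_jB_j}{N}.
\end{equation}
This is the vector $\bQ^{\mathrm{tb}}$ of \citet{deng2026}, whose tie count is $E_j=B_j-A_j-1$.

The order of the calibration scores plays no role in (\ref{eq:tb}). We therefore let the data $\cD$ consist of the sorted calibration sample and the vector $\bS$. Given $\cD$, the value $Q_j$ is uniform on the smoothing interval
\[
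 I_j(\cD)=(A_j/N,\;B_j/N].
\]
The only assumption on the scores is that
\begin{equation}\label{eq:exch}
 (\bC,\bS_{\cH_0})\ \text{is exchangeable conditionally on}\ \bS_{\cH_0^c}.
\end{equation}

Fix a null index $i$, and sort the pool $C_1,\ldots,C_n,S_i$ as $Z_1\ge\cdots\ge Z_N$. For $x\in(0,1]$, define two objects.
\begin{itemize}
\item The data set $\cD^x$ has $Z_{\lceil Nx\rceil}$ as its $i$th test score and the other $n$ members of the pool as its calibration sample. The other test scores are unchanged.
\item The vector $\bQ^x$ has $i$th coordinate $x$. Its other coordinates are computed from $\cD^x$ by (\ref{eq:tb}), with the original draws $U_j$.
\end{itemize}

\begin{Pro}[Drawing the $p$-value first]\label{prop:rep}
Assume (\ref{eq:exch}), and let $X\sim\Unif(0,1)$ be independent of $(\bC,\bS,\bU)$. Then $\bQ^X$ has the same law as $\bQ$. In particular, $Q_i$ is uniform.
\end{Pro}

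The proof is in Appendix~\ref{app:rep}, and Table~\ref{tab:example} shows the mechanism. The first and fourth columns agree, which is why $X$ can replace $Q_i$. In the last column neither endpoint ever decreases, which is the source of positive dependence.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}ccccc@{}}
\toprule
Range of $x$ & Test score $i$ & Calibration sample & $I_i(\cD^x)$ & $I_j(\cD^x)$\\
\midrule
$(0,1/4]$   & $5$ & $(3,3,1)$ & $(0,1/4]$   & $(0,3/4]$\\
$(1/4,3/4]$ & $3$ & $(5,3,1)$ & $(1/4,3/4]$ & $(1/4,3/4]$\\
$(3/4,1]$   & $1$ & $(5,3,3)$ & $(3/4,1]$   & $(1/4,1]$\\
\bottomrule
\end{tabular}
\caption{The data sets $\cD^x$ for the pool $(5,3,3,1)$ and a second test score $S_j=3$.}\label{tab:example}
\end{table}

\subsection{PRDS and the BH bound}\label{sec:prds}
Call $D\subseteq[0,1]^m$ increasing if raising coordinates never takes a point out of $D$. The vector $\bQ$ is PRDS on $\cH_0$ if, for each null $i$ and each measurable increasing $D$, some version of $\PP(\bQ\in D\mid Q_i=x)$ is nondecreasing in $x$.

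\begin{Thm}[PRDS with arbitrary ties; \citealp{deng2026}]\label{thm:prds}
Under (\ref{eq:exch}), the vector $\bQ$ is PRDS on $\cH_0$. It is also PRDS on $\cH_0$ under the conditional law given $\bS_{\cH_0^c}=\mathbf{s}$, for almost every $\mathbf{s}$.
\end{Thm}

Appendix~\ref{app:prds} reads this off from Proposition~\ref{prop:rep}. The nondecreasing version is explicit:
\begin{equation}\label{eq:kernel}
 \PP(\bQ\in D\mid Q_i=x)=\PP(\bQ^x\in D),\qquad 0<x\le1.
\end{equation}
The same family $\bQ^x$ gives the FDR guarantee directly.

\begin{Coro}[BH control and exactness]\label{cor:bh}
Under (\ref{eq:exch}), $\FDR(\bQ)\le\pi_0\alpha$, with equality if $\alpha\le1/(n+1)$. Both statements also hold conditionally on the alternative scores, almost surely.
\end{Coro}

The proof is in Appendix~\ref{app:bh}. The inequality is Corollary~1 of \citet{deng2026}. They find equality in a two-test example and under the complete null without ties. Corollary~\ref{cor:bh} extends it to all score laws satisfying (\ref{eq:exch}) in the stated range of $\alpha$. Both of their FDR simulations lie in this range, so the quantity estimated there for independent smoothing is exactly $0.025$. For unsmoothed values without ties, equality is known when $\alpha(n+1)/m$ is an integer \citep[Corollary~3.5]{marandon2024}.

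\subsection{Relation to earlier proofs}\label{sec:compare}
The shortest earlier proof of the full theorem known to us is that of \citet{deng2026}. It conditions on the pair $\mathcal W$ formed by the pooled multiset and the other test scores, and has five steps:
\begin{enumerate}
\item derive the law of $S_i$ given $\mathcal W$ from the distinct levels of the pool and their multiplicities;
\item sum the resulting mixture of uniform laws, to show that $Q_i$ is uniform and independent of $\mathcal W$;
\item condition further on $Q_i=x$ and recover the calibration sample;
\item couple these conditional laws monotonically in $x$;
\item integrate out $\mathcal W$, using the independence from step 2.
\end{enumerate}
In our construction, steps 2 and 3 have nothing left to prove. The variable $X$ is uniform and independent of the pool by definition, and the calibration sample at $x$ is part of the definition of $\cD^x$. Since we never condition on $\mathcal W$, steps 1 and 5 are not needed either. In their place are two observations: a random swap preserves an exchangeable law, and a uniform variable conditioned on an interval is uniform on that interval. Ties only make the interval longer, so they require no separate treatment.

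The monotonicity in step 4 is retained and is not new. The link between a larger null $p$-value and a more extreme calibration sample goes back to \citet{bates2023}. For untied scores, a monotone family of $p$-value vectors indexed by rank appears, for example, in the proof of Proposition~28 of \citet{lee2026}. The interval observation is also classical in one dimension. It is the randomized probability integral transform \citep{ruschendorf2009} read in reverse, for the empirical distribution of the pool. Our contribution is to use it to generate the whole $p$-value vector.

\section{Discussion}\label{sec:discussion}
For a smoothed null $p$-value, conditioning on the value $x$ has the same effect as assigning the corresponding pooled quantile to the test point. Exchangeability enters the proof once, to show that a uniformly random assignment preserves the law of the data. The interval identity and the monotonicity hold for every configuration of scores.

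The auxiliary draws enter through two facts: $U_i$ is uniform given the scores, and the other draws are independent of the scores and $U_i$. The score-ordered allocation studied by \citet{deng2026} violates the first fact, in agreement with their counterexamples. Their question of how far (\ref{eq:exch}) can be relaxed is not addressed here.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\section{The representation, PRDS, and FDR control}
\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}
\begin{proof}
The index $\lceil NX\rceil$ is uniform on $\{1,\ldots,N\}$ and independent of the scores. Thus $\cD^X$ is distributed as the data obtained by swapping $S_i$ with one of $C_1,\ldots,C_n,S_i$, chosen uniformly and independently of the scores. By (\ref{eq:exch}), each of these $N$ swaps preserves the law of $(\bC,\bS)$. Hence $\cD^X\eqd\cD$.

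Now hold the original scores fixed. Observing $\cD^X$ amounts to observing its $i$th test score $s$, that is, to learning that $X$ lies in
\begin{equation}\label{eq:level}
 \{x:Z_{\lceil Nx\rceil}=s\}
 =\left(\frac{\#\{k:Z_k>s\}}{N},\;\frac{\#\{k:Z_k\ge s\}}{N}\right]
 =I_i(\cD^X).
\end{equation}
The first equality holds because the $Z_k$ are sorted, and the second because the calibration sample of $\cD^X$ is the pool less one copy of $s$. So $X$ is uniform on $I_i(\cD^X)$ given the original scores and $\cD^X$, and therefore also given $\cD^X$ alone.

Since $Q_i$ is uniform on $I_i(\cD)$ given $\cD$, we conclude that $(\cD^X,X)\eqd(\cD,Q_i)$. The draws $(U_j)_{j\ne i}$ are independent of each pair, and computing the other coordinates from them by (\ref{eq:tb}) gives $\bQ^X\eqd\bQ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prds}}\label{app:prds}
\begin{proof}
Fix $i\in\cH_0$. The $i$th coordinate of $\bQ^X$ is $X$, which is independent of $(\bC,\bS,\bU)$. By Proposition~\ref{prop:rep} and Fubini's theorem,
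\[
 \PP(\bQ\in D,\ Q_i\le t)=\PP(\bQ^X\in D,\ X\le t)=\int_0^t\PP(\bQ^x\in D)\,dx,
 \qquad 0\le t\le1.
\]
This proves (\ref{eq:kernel}); at $x=0$ we assign the value zero.

As $x$ grows, the score $Z_{\lceil Nx\rceil}$ removed from the pool can only decrease. For $j\ne i$, the counts $A_j$ and $B_j$ of $\cD^x$ can therefore only increase. By (\ref{eq:tb}) and $Q_i^x=x$, every coordinate of $\bQ^x$ is nondecreasing in $x$. Hence so is $\PP(\bQ^x\in D)$ when $D$ is increasing.

For almost every $\mathbf{s}$, the law given $\bS_{\cH_0^c}=\mathbf{s}$ satisfies the same assumptions on the scores and on $\bU$. The conditional statement is thus a special case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bh}}\label{app:bh}
The inequality uses the self-consistency idea of \citet{blanchard2008} along the path $x\mapsto\bQ^x$. The equality uses the standard leave-one-out property of BH.

\begin{proof}
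Fix $i\in\cH_0$, and put $r(x)=R(\bQ^x)$ and $J=\{x\in(0,1]:x\le\alpha r(x)/m\}$. By Proposition~\ref{prop:rep}, the $i$th term of (\ref{eq:fdr}) equals
\begin{equation}\label{eq:term}
 \EE\int_J\frac{dx}{r(x)}.
\end{equation}
Since $\bQ^x$ is nondecreasing, $r$ is nonincreasing by (\ref{eq:bh}), and $r(\alpha/m)\ge1$. Hence $J$ is a nonempty interval with left endpoint zero. For every $y\in J$,
\[
 \int_0^y\frac{dx}{r(x)}\le\frac{y}{r(y)}\le\frac{\alpha}{m}.
\]
Letting $y\uparrow\sup J$ bounds (\ref{eq:term}) by $\alpha/m$.

Suppose now that $\alpha\le1/N$, and put $k=r(\alpha/m)\ge1$. On $(0,\alpha]$ we have $\lceil Nx\rceil=1$, so only the $i$th coordinate of $\bQ^x$ varies there. For $x\le\alpha k/m$, the counts $\#\{j:Q_j^x\le\alpha\ell/m\}$ with $\ell\ge k$ are then the same as at $x=\alpha/m$, which gives $r(x)=k$. For $x>\alpha k/m$, we have $r(x)\le k$ and so $x\notin J$. Thus $J=(0,\alpha k/m]$, and the integral in (\ref{eq:term}) is exactly $\alpha/m$.

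Summing over $i\in\cH_0$ proves both claims. The conditional versions follow as in Appendix~\ref{app:prds}.
\end{proof}

\end{document}
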